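# Filtering and smoothing modal state-space models at additive cost via sparse path sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a $d$-dimensional linear-Gaussian state is measured through one scalar per timestep, and only the last $k$ measurements matter. Low-rank Kalman filters then update a factor of size up to $d\times k$ at every step. We show that the two parameters need not multiply. We assume that the dynamics are *modal*, meaning that they split into small independent blocks under a nearly linear-time transform. The observation vectors may be arbitrary and revealed online, but are not chosen adaptively.

We construct a randomized filter whose error covariance, averaged over its random numbers, is within any fixed factor greater than one of the Kalman covariance, at all times and signal-to-noise ratios. Up to logarithmic factors, its expected amortized cost in exact arithmetic is $d+\min(k,d)^{\omega-1+o(1)}$ per step, where $\omega$ is the exponent of matrix multiplication. We prove a matching algebraic lower bound for filters that must also handle noiseless observations. We also give a smoother with cost $d+k^{\omega-1+o(1)}$ per step, up to factors polylogarithmic in the problem size and accuracy. Both algorithms extend to stable, possibly non-normal dynamics that are driven by white noise, satisfy a resolvent bound and admit fast shifted solves.

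**Keywords:** algebraic complexity, Kalman filter, online least squares, sparse embedding, spatiotemporal smoothing

## 1 Introduction

Many tracking problems involve a very large state and very few measurements per step. Reading one observation vector and reporting one estimate take about $d$ operations, whereas the Kalman filter maintains $d^2$ covariance entries. It is natural to ask how much of this gap is needed for statistically efficient estimation.

Paninski (2010) and Pnevmatikakis, Rahnama Rad, Huggins and Paninski (2014) closed much of it. Stable dynamics forget old observations, so the posterior covariance is close to the prior covariance minus a matrix of some rank $k$. If operations with the dynamics cost $K$, this gives a filter and a smoother with cost $O(k^2d+kK)$ per step. Pnevmatikakis et al. bound $k$ by the number of observations in a few correlation times, and they leave non-normal and ARMA dynamics as open directions.

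Other approaches also work with a tall factor. They include ensemble filters (Evensen, 2009), rank-reduced filters (Schmidt et al., 2023) and computation-aware filters (Pförtner et al., 2025). Merely reading a $d\times k$ factor costs $dk$, which returns to $d^2$ when the dynamics are slow. For a static state, Jiang, Peng and Weinstein (2023) maintain a nearly minimal least-squares residual at nearly linear amortized cost, once the stream is much longer than $d$. A nearly minimal residual, however, does not imply a nearly minimal estimation error.

Our main result (Theorem 3.3) is a filter for modal dynamics and non-adaptive observations with error covariance at most $(1+\gamma)^2$ times the Kalman covariance. For fixed $\gamma$, its expected amortized cost per step is

$$\tilde O\big(K+\min(k,d)^{\omega-1+o(1)}\big).$$

With classical matrix multiplication the cost is $\tilde O(K+k^2)$. The recent bound $\omega\le 9/4$ (OpenAI, 2026; see also Amanov et al., 2026) reduces the second term to $k^{5/4+o(1)}$. Stability is not required, so the theorem also gives a statistically efficient replacement for recursive least squares with cost $d^{\omega-1+o(1)}$. We know of no earlier filter for arbitrary observation vectors and noise levels that attains this accuracy below the cost of reading the factor.

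Theorem 5.1 shows that the exponent $\omega-1$ is optimal in the arithmetic model when noiseless observations are allowed. Theorem 4.1 gives a high-accuracy smoother with additive cost.

We combine several known tools. The midpoint construction of Markov paths goes back to Lévy; see Luettgen et al. (1993). Sparse subspace embeddings are due to Clarkson and Woodruff (2013), Nelson and Nguyen (2013) and Cohen (2016). Regression on randomly compressed features appears in Maillard and Munos (2009), and randomized preconditioning in Rokhlin and Tygert (2008). Our online solver has a dyadic schedule like that of Storjohann and Yang (2015). It loses one ensemble member per observation, an effect that Kepert (2004) identified as a defect of certain ensemble filters. The lower bound adapts ideas of Strassen (1973) and Bürgisser, Karpinski and Lickteig (1991).

The new steps are a reduction of filtering to a static problem of dimension about $k$, and a subquadratic online solver for that problem. Both incur errors that are small relative to the *posterior* covariance.

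## 2 Model and notation

We consider the model

$$u_t=A_tu_{t-1}+w_t,\qquad w_t\sim\mathcal N(0,V_t),\qquad u_0\sim\mathcal N(0,V_0),$$

$$x_t=Mu_t,\qquad y_t=b_t^Tx_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma_t^2),$$

with $u_t\in\mathbb R^D$, $x_t\in\mathbb R^d$ and independent noises. The dynamics are known in advance. The *design* $(b_t,\sigma_t)$ is any deterministic sequence, revealed one step at a time together with $y_t$. Random designs that are independent of everything else are covered by conditioning. We allow $\sigma_t=0$, provided that $\mathrm{Cov}(y_{1:t})$ is always nonsingular.

Write $\mu_t,C_t$ for the mean and covariance of $x_t$ given $y_{1:t}$, and $\mu_{t|T},C_{t|T}$ for those given $y_{1:T}$. Every estimate based on $y_{1:t}$ has error covariance at least $C_t$ in the semidefinite order $\preceq$. An error covariance of at most $(1+\gamma)C_t$ therefore means near-optimal risk for every quadratic loss.

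**Definition 2.1.** *The model is modal, with block size $r$ and cost $K\ge d$, if:*

1. *all $A_t$ and $V_t$ are block diagonal for one partition into blocks of size at most $r$;*
2. *$D\le rd$;*
3. *multiplying a vector by $M$ or $M^T$ takes at most $K$ operations.*

**Definition 2.2.** *For $0<\gamma\le1$, the effective memory $k_\gamma\in\{1,2,\dots,\infty\}$ is the least $k$ such that, for every design and all $t\le T$,*

$$\mathrm{Cov}\big(x_t\mid y_s:\ |s-t|<k,\ s\le T\big)\preceq(1+\gamma)\,C_{t|T}.$$

We count exact real arithmetic operations, square roots, comparisons and random draws. Fix any $\omega_0\in(\omega,3]$. Products, inverses and Cholesky factors of $n\times n$ matrices then cost $O(n^{\omega_0})$. This includes Cholesky factors of semidefinite matrices, where a zero pivot has a zero column and can be skipped. Unless stated otherwise, $\tilde O$ hides factors polynomial in $r$ and $\log(2d/\gamma)$.

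## 3 Filtering at additive cost

Consider first a window of times $0\le t<n$, where $n$ is a power of two. In the usual representation, $x_t$ depends on all $t$ earlier noise vectors. If we instead generate the two ends of the path and fill in midpoints recursively, it depends on only logarithmically many.

**Lemma 3.1.** *For a modal model there is a representation*

$$x_t=X_t\xi,\qquad y_t=g_t^T\xi,\qquad \xi\sim\mathcal N(0,I_N),\qquad N=(n+1)D+n,$$

*in which $X_t$ and $g_t$ involve only $O(D\log n)$ coordinates of $\xi$. After $O(nDr^2)$ preparatory operations, computing $g_t$ or applying $X_t$ costs $O(K+Dr\log n)$.*

The observations are now sparse linear equations in a long white vector. We compress that vector using the following theorem.

**Sparse embedding** (Cohen, 2016). *Let $0<\varepsilon,\delta<1/2$. There is a random $m\times N$ matrix $\Omega$, with $n\le m=O(\varepsilon^{-2}n\log(n/\delta))$, such that for each fixed subspace of dimension at most $n$, with probability at least $1-\delta$,*

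$$(1-\varepsilon)\|z\|^2\le\|\Omega z\|^2\le(1+\varepsilon)\|z\|^2\quad\text{for all $z$ in the subspace.}\tag{1}$$

*Its columns are independent unit vectors, each with $O(\varepsilon^{-1}\log(n/\delta))$ randomly placed and signed entries of equal size.*

Set $h_t=\Omega g_t$, find $c_t\in\mathbb R^m$ with $h_i^Tc_t=y_i$ for all $i\le t$, and report

$$\theta_t=X_t\Omega^Tc_t.$$

Only the columns of $\Omega$ that are involved at time $t$ are read. Both $h_t$ and $\theta_t$ are thus available in nearly linear time.

To see why this is accurate at every noise level, fix a readout $a\in\mathbb R^d$. Let $U$ be an orthonormal basis for the span of $g_1,\dots,g_t$, and put $v=(I-UU^T)X_t^Ta$. Given the window's data, $a^Tx_t$ has mean $a^TX_tUU^T\xi$ and variance $\|v\|^2$. The equations for $c_t$ say that $U^T\Omega^Tc_t=U^T\xi$. Hence

$$a^T\theta_t-\mathbb E(a^Tx_t\mid y_{1:t})=(\Omega v)^Tc_t.\tag{2}$$

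The error involves only $v$, the part of the readout that the data leave undetermined.

### 3.1 The sketched filtering algorithm

It remains to find $c_t$ online. Updating the least-norm solution $c_t^*$ directly costs about $mn$ per step. By (2), however, we can tolerate an error that is small in each fixed direction, as long as the equations hold exactly.

Algorithm 1 absorbs a block of $\ell$ equations using $\tilde O(\ell/\gamma)$ random vectors from the kernel of all earlier equations. It has an integer parameter $f$. Put $p_\ell=\frac12(f+3)\ell\log_2\ell$. The initial call is Solve$(0,n,0,Z)$, where $Z$ is a standard Gaussian $m\times p_n$ matrix.

---

**Algorithm 1** Online solver, Solve$(s,n,c_s,Z)$

1. If $n=1$, return. Otherwise put $\ell=n/2$ and $t=s+\ell$.
2. Split $Z=[Z_1\ Z_2\ Z_3]$ into $p_\ell$, $(f+2)\ell$ and $p_\ell+\ell$ columns.
3. Run Solve$(s,\ell,c_s,Z_1)$, which outputs $c_{s+1},\dots,c_{t-1}$.
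4. Receive $(h_t,y_t)$. Let $H$ have rows $h_{s+1}^T,\dots,h_t^T$.
5. Output $c_t=c_s+Z_2(HZ_2)^+(y_{s+1:t}-Hc_s)$.
6. Compute an orthonormal basis $Q$ of $\ker(HZ_3)$ from $HZ_3$.
7. Run Solve$(t,\ell,c_t,Z_3Q)$.

---

We say that the solver *fails* if some $HZ_2$ or $HZ_3$ lacks full row rank. Until it fails, $c_t$ is linear in $y$ and satisfies the first $t$ equations.

**Proposition 3.2.** *Algorithm 1 costs $O(fmn^{\omega_0-1}\log n)$ in total. Suppose that $f\ge\log_2n$ and that the matrix $H_{1:t}$ with rows $h_1^T,\dots,h_t^T$ has full row rank. Then almost surely the solver has not failed by time $t$. If also $y$ is independent of $Z$ and $\mathbb E\,y_{1:t}y_{1:t}^T\preceq2H_{1:t}H_{1:t}^T$, then*

$$\mathbb E(c_t-c_t^*\mid y)=0,\qquad \mathbb E\,(c_t-c_t^*)(c_t-c_t^*)^T\preceq\frac{4\log_2n}{f}\,I.$$

The complete window filter adds a safeguard against a rare bad sketch. The safeguard uses simulated data, so the filter remains linear in the real data. We take

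$$\varepsilon=\sqrt\gamma/4,\qquad \delta=(N/\gamma)^{-13},\qquad f=\lceil16\gamma^{-1}\log_2n\rceil,\qquad R=(N/\gamma)^5.$$

---

**Algorithm 2** Sketched filter on one window

For $t=1,\dots,n-1$:

1. Receive $(b_t,\sigma_t,y_t)$ and compute $h_t=\Omega g_t$.
2. Advance two independent simulations of the model with this design, obtaining $y_t'$ and $y_t''$.
3. Advance Algorithm 1 on all three data streams with the same $Z$, obtaining $c_t,c_t',c_t''$.
4. If the solver has not failed and $\|c_t'\|,\|c_t''\|\le R$, output $\theta_t=X_t\Omega^Tc_t$.
5. Otherwise output the exact Kalman mean, recomputed from the start of the window.

---

For long records we use overlapping windows of length about $k_\gamma$. When $k_\gamma>d$, we instead use windows of length about $D$ and update the exact posterior between them.

**Theorem 3.3.** *Let the model be modal, let $0<\gamma\le1$, and let $k=\min(k_\gamma,d)$. There is a randomized online filter such that, for every design and every $t$,*

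$$\mathbb E\,(\theta_t-x_t)(\theta_t-x_t)^T\preceq(1+\gamma)^2\,C_t.$$

*The expectation is over the model and the filter's random numbers. For every $T\ge k$, the expected cost of the first $T$ steps is*

$$T\cdot\tilde O\big(\gamma^{-1/2}K+\gamma^{-2}k^{\omega_0-1}\big),$$

*whatever the observed values. For fixed random numbers, $\theta_t$ is linear in $y_{1:t}$.*

The proofs are in appendix A. Any upper bound on $k_\gamma$ may be used in its place. No constant depends on the observation vectors, the noise levels or the horizon.

### 3.2 Models that are covered

First, Definition 2.1 includes independent autoregressive coefficients in a Fourier, wavelet or spline basis. These are the priors in the smoothing applications of Pnevmatikakis et al., and they have $K=O(d\log d)$.

Second, the blocks are unrestricted. They can describe ARMA coefficients, integrated random walks, oscillators or unstable modes. Constant-coefficient drift and diffusion on a periodic grid, with spatially stationary noise and initial law, gives blocks of size two. Several independent observations per step can be handled by inserting steps with $A_t=I$ and $V_t=0$.

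Third, a fast eigenbasis is unnecessary if shifted systems can be solved quickly. Consider the stationary process

$$x_t=Ax_{t-1}+w_t,\qquad w_t\sim\mathcal N(0,I),\qquad \|A\|\le\alpha<1,\tag{3}$$

and put $\tau=1/(1-\alpha)$. Assume that for some $\kappa\ge1$ and all $\phi$,

$$\|(e^{i\phi}I-A)^{-1}\|\le\kappa/|\sin\phi|.\tag{4}$$

Every symmetric $A$ satisfies (4) with $\kappa=1$. A non-normal $A$ satisfies it with $\kappa$ depending only on $\rho$ if its numerical range lies in the rhombus with vertices $\pm1,\pm i\rho$, where $\rho<1$.

**Proposition 3.4.** *Assume (3) and (4), and suppose that nonsingular systems with matrix $zI-A$ or its transpose can be solved in $K\ge d$ operations. Then there is a modal model with block size $r=O(\kappa\log^2(2\kappa\tau/\gamma))$ and cost $O(rK)$ whose path covariance $\tilde\Sigma$ satisfies, on every finite interval,*

$$\Sigma\preceq\tilde\Sigma\preceq(1+\gamma)\Sigma,$$

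*where $\Sigma$ is the path covariance of (3).*

For banded matrices, and for cable equations on trees, $K=O(d)$. The construction never solves the Lyapunov equation of $A$.

### 3.3 Size of the effective memory

The effective memory obeys a bound of the same form as the rank bound of Pnevmatikakis et al. The argument is a Riccati contraction in the spirit of Bougerol (1993), and it applies to every design.

**Proposition 3.5.** *Let $x_t=Ax_{t-1}+w_t$ be stationary with covariance $C_0\succ0$, and suppose that $AC_0A^T\preceq\alpha^2C_0$ with $0<\alpha<1$. Then*

$$k_\gamma\le\left\lceil\frac{\log(4/\gamma)}{2\log(1/\alpha)}\right\rceil.\tag{5}$$

*The hypothesis holds for (3).*

**Corollary 3.6.** *Under the assumptions of Proposition 3.4, Theorem 3.3 and Theorem 4.1 below hold with the bound (5) in place of $k_\gamma$ and with $(1+\gamma)^3$ in place of $(1+\gamma)^2$. The hidden factors are also polynomial in $\kappa$ and $\log(2\tau)$.*

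These statements are proved in appendix B.

## 4 Smoothing to high accuracy

Offline, the sketch can serve as a preconditioner. Let $G$ have as rows the vectors $g_t^T$ of one window. Draw $\Omega$ with $\varepsilon=1/4$ and put $H=G\Omega^T$.

---

**Algorithm 3** Sketched smoother on one window

1. Form and factor $HH^T$. Set $\lambda=0$.
2. Repeat $j$ times: $\lambda\leftarrow\lambda+(HH^T)^{-1}(y-GG^T\lambda)$.
3. Set $\hat\xi=G^T\lambda+\Omega^TH^+(y-GG^T\lambda)$.
4. Output $X_t\hat\xi$ for each required $t$.

---

Step 3 enforces $G\hat\xi=y$ exactly. As in (2), this makes the remaining error small relative to the posterior covariance.

**Theorem 4.1.** *Let the model be modal, let $0<\gamma\le1$ and $0<\delta<1/2$, and let $k_\gamma\le k\le T$. There is a randomized linear smoother with total cost*

$$T\cdot\tilde O\big(K+k^{\omega_0-1}\big),$$

*where the hidden factors are polynomial in $r$ and $\log(dT/(\gamma\delta))$. For every design, with probability at least $1-\delta$, its random numbers are such that, conditionally on them,*

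$$\mathbb E\,(\theta_{t|T}-x_t)(\theta_{t|T}-x_t)^T\preceq(1+\gamma)^2\,C_{t|T}\qquad\text{for all }t\le T.$$

The proof is in appendix C. By orthogonality, $\theta_{t|T}-\mu_{t|T}$ has covariance at most $3\gamma C_{t|T}$. Under (5), the entire dependence of the cost on $1/\gamma$ is polylogarithmic, so the smoothed means can be computed to numerical precision.

## 5 A matching lower bound

Writing down an estimate takes $d$ operations. The other term in Theorem 3.3 is also necessary.

**Theorem 5.1.** *Let $k\le d$ be a multiple of six. There is a modal model with $r=1$, $K=d$ and effective memory at most $k$, and a distribution over noiseless designs, with the following property. Suppose that a randomized online filter satisfies*

$$\mathbb E\,(\theta_t-x_t)(\theta_t-x_t)^T\preceq\Lambda C_t$$

*for all designs and all $t$, where $\Lambda$ is any finite constant. Then, in the arithmetic model of Section 2, it almost surely performs at least $\frac12(k/6)^\omega$ operations during each period $jk<t\le(j+1)k$. This holds regardless of any preprocessing of the model.*

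The proof, in appendix D, extracts a matrix multiplication algorithm from the second-order Taylor expansion of the filter's outputs. Thus, for fixed $\gamma$ and $r$ and for $K=\tilde O(d)$, the worst-case cost per step of efficient filtering in modal models is $d+k^{\omega-1}$, up to logarithmic and $k^{o(1)}$ factors.

## 6 Discussion

For modal dynamics with few observations, the state dimension enters the cost essentially only through input and output. The remaining work is that of factoring one $k\times k$ matrix every $k$ steps, even though the filter must answer after each observation.

The filter's guarantee is statistical. It does not reproduce the Kalman mean to numerical precision, and it does not return $C_t$. Error bars can be estimated by running it on additional simulated data. Designs that depend on earlier data or outputs are outside our analysis. The costs are amortized and assume exact arithmetic, and we have not studied rounding errors or practical constants. When the actual perturbation rank is far below the effective memory, a low-rank filter may still be cheaper.

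The lower bound uses noiseless observations and periodically resetting dynamics. Whether the exponent $\omega-1$ can be reduced at bounded signal-to-noise ratio remains open.

## Supplementary Material

## A Analysis of the filter

### A.1 Proof of Lemma 3.1

For $0<j<n$, let $\ell(j)$ be the largest power of two dividing $j$. Reveal $u_0$, then $u_n$, and then the remaining states in order of decreasing $\ell(j)$. When $u_j$ is revealed, its nearest known neighbors are $u_{j\pm\ell(j)}$. By the Markov property, its conditional law depends only on these two. The path can therefore be generated as

$$u_0=L_0\xi_0,\qquad u_n=F_nu_0+L_n\xi_n,\qquad u_j=F_j^-u_{j-\ell(j)}+F_j^+u_{j+\ell(j)}+L_j\xi_j,$$

with independent standard Gaussian vectors $\xi_j$. All the coefficients are block diagonal.

The transition matrices and noise covariances of all dyadic intervals are obtained by $O(n)$ pairwise compositions. Each midpoint then needs one Gaussian conditioning per block. The total cost is $O(nDr^2)$.

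To evaluate $u_t$, start from $(u_0,u_n)$ and repeatedly bisect the interval containing $t$. This reads $\xi_0$, $\xi_n$ and at most one $\xi_j$ per level, and it uses $O(\log n)$ block-diagonal products. The transposed map has the same cost. Composing with $M$ gives $X_t$.

Finally, append one standard Gaussian coordinate for each observation noise. Then $g_t$ is $X_t^Tb_t$ with $\sigma_t$ placed in the appropriate noise coordinate. ∎

### A.2 Proof of Proposition 3.2

The splitting is possible because $p_{2\ell}=2p_\ell+(f+3)\ell$. Blocked Householder factorization gives $Q$ as a set of columns of a matrix of the form identity plus rank $\ell$, at cost $O((p_\ell+\ell)\ell^{\omega_0-1})$ (Demmel et al., 2007). Partitioning all products into $\ell\times\ell$ blocks, a call costs $O(fm\ell^{\omega_0-1}\log n)$, excluding its recursive calls. There are $n/(2\ell)$ calls for each $\ell$. Summing over $\ell$ gives the cost bound, since $\omega_0>2$.

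Let $P_s$ be the orthogonal projector onto $\ker H_{1:s}$. We claim that each call receives a matrix $Z$ whose columns are independent $\mathcal N(0,P_s)$ vectors, independent of $(y,c_s)$. This is true initially, and it passes to the first recursive call.

Write $P_s-P_t=EE^T$, where $E$ has $\ell$ orthonormal columns. Then $HP_s=JE^T$ with $J$ invertible. For $i=2,3$, the matrix $E^TZ_i$ is standard Gaussian and independent of $P_tZ_i$. In particular $HZ_i$ almost surely has full row rank.

The matrix $Q$ is a function of $E^TZ_3$, and $Z_3Q=P_tZ_3Q$. By rotation invariance, its columns are independent $\mathcal N(0,P_t)$ vectors. They are independent of $(y,c_t)$, because $c_t$ does not use $Z_3$. This proves the claim.

Put $e_s=c_s-c_s^*$, which lies in the range of $P_s$, and write $c_t^*-c_s^*=E\nu$. Let $\Gamma=E^TZ_2$ and $\rho=\nu-E^Te_s$. The residual in step 5 is $J\rho$, so $c_t=c_s+Z_2\Gamma^+\rho$. Therefore

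$$e_t=P_te_s+P_tZ_2\Gamma^+\rho.$$

Given $(y,e_s,\Gamma)$, the last term has law $\mathcal N(0,\|\Gamma^+\rho\|^2P_t)$. The inverse Wishart identity gives $\mathbb E(\Gamma\Gamma^T)^{-1}=I/((f+1)\ell-1)$. By induction, $\mathbb E(e_t\mid y)=0$ and $\mathbb E\,e_te_t^T=\beta_tP_t$, where $\beta_0=0$ and

$$\beta_t=\beta_s+\frac{\mathbb E\|\nu\|^2+\ell\beta_s}{(f+1)\ell-1}.$$

The assumption on $y$ gives $\mathbb E\,c_t^*c_t^{*T}\preceq2I$. Since $\nu=E^Tc_t^*$, we have $\mathbb E\|\nu\|^2\le2\ell$, and hence

$$2+\beta_t\le(1+1/f)(2+\beta_s).$$

Passing from $t$ to $s$ clears one binary digit, so this recursion has at most $\log_2n$ steps. Thus $\beta_t\le2(e^{(\log_2n)/f}-1)\le4(\log_2n)/f$. ∎

### A.3 One window

In this subsection $\mu_t$ and $C_t$ refer to the window's data only. Fix $t$ and $a$, and take $U,v$ as in (2). Let $\Delta=a^T(\theta_t-\mu_t)$. It equals zero if the safeguard fires, and $(\Omega v)^Tc_t$ otherwise.

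Let $\mathcal G$ be the event that (1) holds on the span of $U$ and $v$. It depends only on $\Omega$ and has probability at least $1-\delta$.

*A good sketch.* Fix $\Omega\in\mathcal G$ and put $B=U^T\Omega^T\Omega U$. Then

$$\|B^{-1}\|\le(1-\varepsilon)^{-1},\qquad \|U^T\Omega^T\Omega v\|\le\varepsilon\|v\|,\qquad c_t^*=\Omega UB^{-1}U^T\xi.$$

The second bound uses $v\perp U$. Since $U^T\xi$ is standard Gaussian,

$$\mathbb E\big((\Omega v)^Tc_t^*\big)^2\le\frac{\varepsilon^2}{(1-\varepsilon)^2}\|v\|^2\le\frac\gamma9\|v\|^2.$$

By (1), $\mathrm{Cov}(y_{1:t})\preceq2H_{1:t}H_{1:t}^T$, so Proposition 3.2 applies. The solver's error is uncorrelated with $c_t^*$ and adds at most $(\gamma/4)\|\Omega v\|^2\le(5\gamma/16)\|v\|^2$. Hence $\mathbb E(\Delta^2\mid\Omega)\le(\gamma/2)\|v\|^2$.

*A bad sketch.* Fix any $\Omega$ and $Z$ for which the solver has not failed. Then $c_t,c_t',c_t''$ are independent centered Gaussian vectors with a common covariance of rank less than $n$. Let $\chi^2$ be its trace. Some direction has variance at least $\chi^2/n$, so $\Pr(\|c_t'\|\le R)\le R\sqrt n/\chi$. Using both simulations and $\|\Omega\|^2\le N$, we get

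$$\mathbb E(\Delta^2\mid\Omega,Z)\le N\|v\|^2\chi^2\cdot\frac{R^2n}{\chi^2}=NR^2n\|v\|^2.$$

Our parameters give $\delta NR^2n\le\gamma/2$.

Together the two cases give $\mathbb E\Delta^2\le\gamma\,a^TC_ta$. Since $x_t-\mu_t$ is centered and independent of the window's data and the random numbers,

$$\mathbb E\,(\theta_t-x_t)(\theta_t-x_t)^T\preceq(1+\gamma)C_t.\tag{6}$$

*Cost.* We only use windows with $n=O(rd)$. Computing $h_t$, $\theta_t$ and the simulations costs $\tilde O(\gamma^{-1/2}K+m)$ per step. Since $m=\tilde O(n/\gamma)$, the solver costs $\tilde O(\gamma^{-2}n^{\omega_0})$ per window.

For a good sketch, $\mathbb E\|c_t'\|^2\le2n+\gamma m/4\le3m$. By Markov's inequality, the safeguard fires at a given step with probability at most $\delta+6m/R^2=\tilde O(N^{-9})$. It then costs $O(n(D^3+K))=O(N^3+NK)$, so its expected cost is negligible.

### A.4 Proof of Theorem 3.3

*The case $k_\gamma\le d$.* Take $n\in[2k,4k)$. Start a new window every $n/2$ steps from the unconditional law of $u$, whose block-diagonal covariance is updated at cost $O(Dr^2)$ per step. At most two windows are active at any time, and we report the output of the older one. It contains either all observations so far or at least the last $k$. Inequality (6) and Definition 2.2 give the accuracy bound, and A.3 gives the cost.

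*The case $k_\gamma>d$.* Take $n\in(D,2D]$ and use consecutive windows of $n-1$ observations. Start each window from the exact posterior of $u$, and subtract the deterministic forecast of its mean. Conditionally on the earlier data, the representation in A.1 still holds. The only change is that $L_0$ is dense.

Leave $\xi_0$ unsketched, replacing $\Omega$ by $I_D\oplus\Omega$. This matrix satisfies (1) on a subspace whenever $\Omega$ does so on the projection of that subspace. Its columns are still unit vectors, so the analysis in A.3 is unchanged.

To avoid multiplying by $L_0$ at each step, store every solver vector $c=(c^{(0)},c^{(1)})$ together with $L_0c^{(0)}$. The solver only forms linear combinations of its vectors, so the extra component is maintained at the same asymptotic cost. Initializing it costs $\tilde O(fD^{\omega_0})$. The first component of $h_t$ has the form $L_0^T\psi_t$, where $\psi_t$ is computed by transposed bisection. Thus all products $h_t^Tc$, and all outputs, can be evaluated from the stored components.

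At the end of the window we need the joint covariance of its observations and its final state. This is the Gram matrix of $O(D)$ linear functionals of $\xi$, each of which meets at most one block $\xi_j$ per bisection level. For each level, collect those blocks as the rows of an $O(D)\times D$ matrix. Multiply it by its transpose, and retain the entries whose two rows refer to the same $j$. Sum over the levels, including $\xi_0$ and $\xi_n$, and add the observation variances. Gaussian conditioning then gives the exact new posterior.

This update costs $\tilde O(DK+D^{\omega_0})$ per window, which is within the claimed bound. Inequality (6) holds here with the true $C_t$.

In both cases every branch of the algorithm is independent of $y$, and every output is linear in $y$. ∎

## B Effective memory and resolvent models

### B.1 Proof of Proposition 3.5

Suppose that $x$ has covariance $P$ and that we observe $Bx$ with independent noise of covariance $W$. The posterior variance of $a^Tx$ is

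$$\min_\lambda\ (a-B^T\lambda)^TP(a-B^T\lambda)+\lambda^TW\lambda.$$

Hence a relation $P\succeq\beta\tilde P$ with $0\le\beta\le1$ is preserved by a common measurement.

Compare the full filter with one restarted from $C_0$ at time $t-k$. If $t\le k$, the two coincide. Otherwise their covariances satisfy $C\succeq\beta\tilde C$ with $\beta=0$ initially. Let $P,\tilde P$ be the next predictive covariances. The process noise covariance satisfies

$$V=C_0-AC_0A^T\succeq(1-\alpha^2)C_0\succeq(1-\alpha^2)\tilde P.$$

It follows that

$$P\succeq\beta\tilde P+(1-\beta)V\succeq\big(1-\alpha^2(1-\beta)\big)\tilde P.$$

At time $t$ we therefore have $\beta=1-\alpha^{2k}$. The later observations form a common linear measurement of $x_t$ with noise independent of the past. So discarding all observations at times up to $t-k$ increases the smoothing covariance by a factor of at most $(1-\alpha^{2k})^{-1}$.

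The reversed chain has transition matrix $C_0A^TC_0^{-1}$. It satisfies the same hypothesis, because $\|C_0^{1/2}A^TC_0^{-1/2}\|=\|C_0^{-1/2}AC_0^{1/2}\|$. Discarding the observations from $t+k$ onward therefore costs one more such factor. For $k$ as in (5), the total factor is at most $(1-\gamma/4)^{-2}\le1+\gamma$.

For (3), we have $C_0=\sum_jA^j(A^j)^T\preceq(1-\alpha^2)^{-1}I$. Thus $AC_0A^T=C_0-I\preceq\alpha^2C_0$. ∎

### B.2 Proof of Proposition 3.4

We use contour quadrature, as in fast convolution methods (Schädle et al., 2006). Put $\varrho(\phi)=\max(|\sin\phi|,1/\tau)$. By (3) and (4), the resolvent at $e^{i\phi}$ has norm at most $\kappa/\varrho(\phi)$. By the Neumann series, it exists and has norm at most $2\kappa\tau$ within distance $\varrho(\phi)/(2\kappa)$ of that point. The curve

$$z(\phi)=\big(1-\varrho(\phi)/(4\kappa)\big)e^{i\phi}$$

therefore encloses the spectrum, and $A^j=\frac1{2\pi i}\oint z^j(zI-A)^{-1}dz$.

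On the disc of radius $\varrho(\phi)/(8\kappa)$ about $z(\phi)$, we have $|z|\le1-1/(8\kappa\tau)$. There the sequence $\Psi(z)=(z^j(zI-A)^{-1})_{j\ge0}$ is analytic, with $\sum_j\|\Psi_j(z)\|\le16\kappa^2\tau^2$.

The function $\varrho$ is 1-Lipschitz, and $\int_0^{2\pi}d\phi/\varrho=O(\log2\tau)$. So the curve splits into $O(\kappa\log2\tau)$ arcs, each lying in one of these discs shrunk to half its radius. On each smaller disc, interpolate $\Psi$ by a polynomial at $q$ equally spaced boundary points. Cauchy's estimates bound the error by $64\kappa^2\tau^22^{-q}$.

Integrate the interpolants along the arcs, taking $q=O(\log(2\kappa\tau/\gamma))$. This gives nodes $|z_l|<1$ and weights $a_l$ such that

$$\sum_{j\ge0}\|A^j-\tilde A_j\|\le\frac\gamma{20},\qquad \tilde A_j=\mathrm{Re}\sum_la_lz_l^j(z_lI-A)^{-1}.$$

Define stationary processes by

$$u_t^{(l)}=z_lu_{t-1}^{(l)}+w_t,\qquad \tilde x_t=\mathrm{Re}\sum_la_l(z_lI-A)^{-1}u_t^{(l)}.$$

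For each spatial coordinate, group the real and imaginary parts of all the $u_t^{(l)}$ into one block. The result is a modal model with the stated block size and cost.

On the unit circle, the transfer function of $x$ is $\Phi(\zeta)=(I-\zeta A)^{-1}$, and $\|\Phi^{-1}\|\le2$. The transfer function of $\tilde x$ is thus $\Phi(I+\Delta)$ with $\|\Delta\|\le\gamma/10$. Its spectral density lies between $(1-\gamma/10)^2\Phi\Phi^*$ and $(1+\gamma/10)^2\Phi\Phi^*$. Divide $\tilde x$ by $1-\gamma/10$ and integrate over frequencies to obtain the claim. ∎

### B.3 Proof of Corollary 3.6

Run the algorithms for the modal model of Proposition 3.4, with window lengths chosen from (5). The error of a linear estimator is a linear function of the path and the observation noises. Its covariance under the modal model is therefore between $1$ and $1+\gamma$ times its true covariance. Minimizing over linear estimators gives the same comparison for all conditional covariances.

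Our algorithms are linear once their random numbers are fixed. By (6), or by (7) below, their true error covariance is at most $1+\gamma$ times the modal model's conditional covariance given the data used. This is at most $(1+\gamma)^2$ times the corresponding true conditional covariance. Windowing contributes at most one more factor $1+\gamma$, by Proposition 3.5. ∎

## C Proof of Theorem 4.1

Divide $1,\dots,T$ into stretches of length at most $k$. For each stretch, use a window containing all observations at distance less than $k$ from it, started from the unconditional law. Choose the sketches so that, with probability at least $1-\delta$, (1) holds on the row space of $G$ in every window.

Fix one such window. Write $G=JU^T$, with $J$ invertible and $U$ orthonormal. Put $B=U^T\Omega^T\Omega U$ and $\Pi=I-UU^T$. The normalized residual $\rho=J^{-1}(y-GG^T\lambda)$ starts at $U^T\xi$. Each iteration multiplies it by $I-B^{-1}$, which has norm at most $1/3$. Moreover $G^T\lambda=UU^T\xi-U\rho$. Step 3 therefore gives

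$$\hat\xi-UU^T\xi=\Pi\,\Omega^T\Omega UB^{-1}(I-B^{-1})^jU^T\xi.$$

Its covariance is at most $(2N3^{-j})^2\Pi$, which is at most $\gamma\Pi$ for $j=O(\log(N/\gamma))$. Since $\Pi$ is the posterior covariance of $\xi$,

$$\mathbb E\big[(X_t\hat\xi-x_t)(X_t\hat\xi-x_t)^T\mid\Omega\big]\preceq(1+\gamma)\,\mathrm{Cov}(x_t\mid\text{window data}).\tag{7}$$

Definition 2.2 supplies the second factor $1+\gamma$.

Forming $H$ and factoring $HH^T$ cost $\tilde O(kK+k^{\omega_0})$. By Lemma 3.1, each iteration and the final evaluation cost $\tilde O(kK+k^2)$. There are $O(T/k)$ windows. ∎

## D Proof of Theorem 5.1

Let $M=I$. At the first step of each period take $A_t=0$ and $V_t=I$, and at all other steps take $A_t=I$ and $V_t=0$. Different periods are independent, so the effective memory is at most $k$.

Write $k=3p$ and $p=2q$. Within a period, denote the first $k$ coordinates of the state $x$ by $(a,a',a'')$, each in $\mathbb R^p$. Draw fresh standard Gaussian $p\times p$ matrices $X$ and $Y$. Observe, without noise and in this order, the entries of

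$$a'-Xa,\qquad a''-Ya',\qquad a.$$

These $k$ linear functionals are linearly independent.

*What the outputs satisfy.* Number the times within the period from $1$. The accuracy assumption forces $\theta_t-x$ into the range of $C_t$ almost surely. Thus, for $0\le j<p$, the first $k$ coordinates of $\theta_{2p+j}-x$ have the form

$$(e_j,\ Xe_j,\ YXe_j),$$

and the first $j$ entries of $e_j$ vanish. Entry $j+1$ is almost surely nonzero, because $a_{j+1}$ still has a nondegenerate Gaussian law given the design, the data so far and the filter's random numbers. Hence $S=[e_0\ \cdots\ e_{p-1}]$ is triangular and invertible. Both $S$ and $YXS$ are obtained from the outputs by subtracting coordinates of $x$.

*Local analyticity.* By Fubini's theorem, we may fix the random numbers and all earlier periods so that these statements hold for almost every $(X,Y,x)$. Everything stored before the period is now a constant.

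Almost every $(X,Y,x)$ has a neighborhood on which the filter executes one fixed sequence of operations, with analytic intermediate values. This follows by induction on the operations, since an analytic argument of a comparison or square root is either locally identically zero or nonzero outside a null set. Choose such a point $(X_0,Y_0,x_0)$ at which $X_0$, $Y_0$ and the corresponding $S_0$ are invertible. The identities above extend to its neighborhood by continuity. Let $\mathcal N$ be the number of operations executed there.

*Extracting a product.* For a small matrix $E$, substitute

$$X=(I-E)X_0,\qquad Y=Y_0(I+E),\qquad x=x_0.$$

All inputs of the filter are affine in $E$, and $YX=Y_0(I-E^2)X_0$. Consequently,

$$Y_0^{-1}\big(Y_0X_0S-YXS\big)(X_0S_0)^{-1}=E^2X_0S(X_0S_0)^{-1}=E^2+O(\|E\|^3).$$

The left side is an affine function of the outputs with constant coefficients. So every entry of $E^2$ is a linear combination of the quadratic Taylor terms of the outputs.

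Each operation enlarges the span of the available quadratic terms by at most one product of two linear forms. Indeed, with subscripts denoting homogeneous Taylor terms,

$$\begin{aligned}h=fg&:\quad h_2=f_0g_2+f_2g_0+f_1g_1,\\ h=f/g&:\quad h_2=(f_2-h_0g_2-h_1g_1)/g_0,\\ h=\sqrt f&:\quad h_2=(f_2-h_1^2)/(2h_0).\end{aligned}$$

Additions and identically zero square roots contribute nothing. Thus the entries of $E^2$ lie in the span of $\mathcal N$ such products.

Now take $E=\begin{pmatrix}0&F\\G&0\end{pmatrix}$ with $q\times q$ blocks, so that $E^2$ contains $FG$. The part of each product that is bilinear in $(F,G)$ is a sum of two bilinear products. The tensor rank of $q\times q$ matrix multiplication is therefore at most $2\mathcal N$. That rank is at least $q^\omega$, because any bilinear algorithm can be applied recursively (Bürgisser et al., 1997, Chapter 15). Hence $\mathcal N\ge\frac12(k/6)^\omega$. ∎

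## References

Amanov, A., M. van den Berg, and J. Zuiddam (2026). Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054.

Bougerol, P. (1993). Kalman filtering with random coefficients and contractions. *SIAM Journal on Control and Optimization 31*, 942–959.

Bürgisser, P., M. Clausen, and M. A. Shokrollahi (1997). *Algebraic Complexity Theory*. Springer.

Bürgisser, P., M. Karpinski, and T. Lickteig (1991). Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity 1*, 131–155.

Clarkson, K. and D. Woodruff (2013). Low rank approximation and regression in input sparsity time. In *Proc. STOC*.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *Proc. SODA*.

Demmel, J., I. Dumitriu, and O. Holtz (2007). Fast linear algebra is stable. *Numerische Mathematik 108*, 59–91.

Evensen, G. (2009). *Data Assimilation: The Ensemble Kalman Filter*. Springer.

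Jiang, S., B. Peng, and O. Weinstein (2023). The complexity of dynamic least-squares regression. In *Proc. FOCS*. arXiv:2201.00228.

Kepert, J. (2004). On ensemble representation of the observation-error covariance in the ensemble Kalman filter. *Ocean Dynamics 54*, 561–569.

Luettgen, M., W. Karl, A. Willsky, and R. Tenney (1993). Multiscale representations of Markov random fields. *IEEE Transactions on Signal Processing 41*, 3377–3396.

Maillard, O.-A. and R. Munos (2009). Compressed least-squares regression. In *Proc. NIPS*.

Nelson, J. and H. Nguyen (2013). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In *Proc. FOCS*.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Paninski, L. (2010). Fast Kalman filtering on quasilinear dendritic trees. *Journal of Computational Neuroscience 28*, 211–228.

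Pförtner, M., J. Wenger, J. Cockayne, and P. Hennig (2025). Computation-aware Kalman filtering and smoothing. In *Proc. AISTATS*. arXiv:2405.08971.

Pnevmatikakis, E., K. Rahnama Rad, J. Huggins, and L. Paninski (2014). Fast Kalman filtering and forward-backward smoothing via a low-rank perturbative approach. *Journal of Computational and Graphical Statistics 23*, 316–339.

Rokhlin, V. and M. Tygert (2008). A fast randomized algorithm for overdetermined linear least-squares regression. *PNAS 105*, 13212–13217.

Schädle, A., M. López-Fernández, and C. Lubich (2006). Fast and oblivious convolution quadrature. *SIAM Journal on Scientific Computing 28*, 421–438.

Schmidt, J., P. Hennig, J. Nick, and F. Tronarp (2023). The rank-reduced Kalman filter: approximate dynamical-low-rank filtering in high dimensions. In *Proc. NeurIPS*.

Storjohann, A. and S. Yang (2015). A relaxed algorithm for online matrix inversion. In *Proc. ISSAC*.

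Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik 264*, 184–202.
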